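# Nearly Cubic Complexity of the Nearest Correlation Matrix Problem with Bounded Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi [20] showed that the nearest correlation matrix problem satisfies both nondegeneracy conditions and both strong second-order sufficient conditions, and read this as a sign of good conditioning. Yet the best published worst-case bounds known to us require about $\sqrt n$ dense matrix factorizations. We remove the factor $\sqrt n$ in conventional arithmetic. Given a symmetric $n\times n$ matrix with entries in $[-1,1]$, a randomized algorithm finds, with high probability, a correlation matrix within distance $\varepsilon$ of the nearest one in $n^3\,\mathrm{polylog}(n/\varepsilon)$ operations of exact real arithmetic. With fast matrix multiplication, a variant lowers the exponent from about $2.87$ to $2.625$. The same bounds hold for the nearest Euclidean distance matrix problem with arbitrary data, with $\varepsilon$ measured relative to the norm of the data. Conversely, the correlation problem is at least as hard as approximate matrix multiplication. The proof combines a global form of the dual second-order condition with the fact that a dual gradient path is short in a metric that governs preconditioning.

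**Key words:** Nearest correlation matrix, quadratic semidefinite programming, constraint nondegeneracy, complexity, low-rank updates, variance reduction.

**AMS subject classification:** 90C22, 90C60, 65F30, 68W20

## 1 Introduction

The nearest correlation matrix problem is among the most studied convex quadratic semidefinite programs. Given $G$ in the space $\mathcal S^n$ of real symmetric matrices, it reads

$$
(NCM)\qquad \min\ \tfrac12\|X-G\|_F^2\quad\text{s.t.}\quad \operatorname{diag}(X)=e,\quad X\succeq0, \tag{1}
$$

where $e$ is the vector of all ones. Typically $G$ is a table of inconsistent correlations, so its entries lie in $[-1,1]$. Available methods include alternating projections [9], dual gradient and quasi-Newton methods [2, 17], the semismooth Newton method [22] and path following [25]. See [19] for a recent survey.

Our first motivation comes from stability theory. Chan and Sun [4] proved that, in linear semidefinite programming (SDP), primal nondegeneracy is equivalent to the dual strong second-order sufficient condition (SSOSC). Qi [20] studied this duality for nonlinear SDP. He concluded that (1) satisfies nondegeneracy and the SSOSC on both the primal and the dual side [20, Cor. 3.11]. These properties are local and qualitative. They leave open what the good conditioning of (1) is worth in computation.

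The second motivation is a gap between practice and theory. Newton's method usually solves (1) with a few spectral decompositions, but its quadratic convergence is a local result. The best published worst-case guarantee we know is the $O(\sqrt n\log(n/\varepsilon))$ iteration bound of short-step path following [13]. Even at one dense factorization per iteration, this means about $n^{3.5}$ operations, or $n^{2.87}$ with fast matrix multiplication. Can the whole problem be solved at essentially the cost of one factorization?

The same question arises for the nearest Euclidean distance matrix problem [7, 21]. With $J=I-ee^T/n$ and data $\Delta\in\mathcal S^n$, it is

$$
(EDM)\qquad \min\ \tfrac12\|Z-\Delta\|_F^2\quad\text{s.t.}\quad\operatorname{diag}(Z)=0,\quad -JZJ\succeq0. \tag{2}
$$

Both problems have duals of the form

$$
\min_{y\in\mathbb R^n}\ f(y):=\tfrac12\|A(y)_+\|_F^2+q(y),\qquad A(y):=G+B\operatorname{Diag}(y)B^T, \tag{3}
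$$

where $A_+$ is the projection of $A$ onto the positive semidefinite cone and $q$ is convex.

Our main result (Thm. 3.8) answers the question for conventional arithmetic, up to logarithmic factors. If $|G_{ij}|\le1$, then (1) can be solved to accuracy $\varepsilon$, with probability at least $1-1/n$, in

$$
\widetilde O(n^3)\quad\text{operations with conventional matrix multiplication,} \tag{4}
$$

$$
\widetilde O(n^{21/8})\quad\text{operations with fast matrix multiplication.} \tag{5}
$$

Here $\widetilde O$ hides a fixed power of $\log(n/\varepsilon)$, and arithmetic is exact. For entries bounded by $\gamma\ge1$, both bounds are multiplied by $\gamma$, up to logarithms. For (2) they hold for all data, with relative accuracy $\varepsilon$ (Thm. 3.9). Any algorithm that lowers the exponent in (4) yields a subcubic algorithm for approximate matrix multiplication (Prop. 4.1).

The proof has three parts.

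- A quantitative form of primal nondegeneracy gives the dual a condition number $O(n)$ on the whole initial level set (Prop. 2.2).
- Consequently $\widetilde O(n)$ stochastic gradient steps suffice. Each applies a smoothed version of $A(y)_+$ to one vector at two points (Prop. 3.5).
- These products cost $\widetilde O(n^2)$ each on average, although every step changes $A(y)$ by a matrix of full rank. The dual Hessian dominates a metric that measures how quickly a preconditioner deteriorates (Lem. 2.4). In that metric the gradient path has length $\widetilde O(\sqrt n)$, so corrections of total rank $\widetilde O(n)$ keep the preconditioner valid (Thm. 3.3).

Several tools are borrowed. Amortized low-rank updating goes back to Karmarkar [12]. Our threshold rule adapts those of Cohen, Lee and Song [5] and of Jiang et al. [10], who maintain a positive definite slack matrix along a central path. We use the idea for an indefinite matrix along a stochastic gradient path. The diagonal estimator is from [1], the recursive gradient method is SARAH [18], and the accelerated method follows [6, 11]. Lee and Padmanabhan [15] used variance reduction for diagonally constrained linear SDP, at a cost polynomial in $1/\varepsilon$. Recent faster algorithms for general linear SDP appear in [23, 28], the latter also using random sketches.

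Section 2 treats dual growth, smoothing and the matrix computations we need. Section 3 contains the algorithms and the main results. Section 4 compares (1) with matrix multiplication, and Section 5 concludes.

## 2 Dual Growth, Smoothing and Matrix Computations

Throughout, $n\ge4$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\circ$ for the entrywise product.

### 2.1 Dual Growth

**Definition 2.1** *Let $\kappa\ge n$ and $\delta_0>0$. Problem (3) is $(\kappa,\delta_0)$-conditioned if the following hold.*

*(i) $B\in\mathbb R^{n\times n}$ and $\|B\|\le1$. The function $q$ is convex with a $\frac12$-Lipschitz gradient, and $q,\nabla q$ can be evaluated in $O(n^2)$ operations.*

*(ii) There is a minimizer $y^*$, with value $f^*$, such that $f(0)-f^*\le\delta_0$ and*

$$
\|y-y^*\|^2\le\kappa\,(f(y)-f^*)\quad\text{whenever } f(y)-f^*\le\delta_0 .
$$

The usual dual of (1) has $B=I$ and $q(y)=-e^Ty$. It has a minimizer $y^*$, and $X^*=A(y^*)_+$ solves (1); see [17, 22]. We add a penalty that vanishes at $y^*$. The next result is a global counterpart of the implication from primal nondegeneracy to the dual SSOSC. Nondegeneracy enters through the identity

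$$
\|\operatorname{Diag}(h)X^{1/2}\|_F=\|h\|\quad\text{for every correlation matrix }X. \tag{6}
$$

**Proposition 2.2** *Suppose $|G_{ij}|\le\gamma$ with $\gamma\ge1$. Let $B=I$ and*

$$
q(y)=-e^Ty+\pi(y),\qquad \pi(y):=\tfrac14\sum_i\max\{0,-\gamma n-y_i\}^2 .
$$

*Then (3) is $(7\gamma n,\,2\gamma^2n^2)$-conditioned, and $\frac12\|A(y)_+-X^*\|_F^2\le f(y)-f^*$ for all $y$.*

**Proof.** The diagonal of the equation $X^*A(y^*)=(X^*)^2$ gives $y_i^*\ge-(X^*G)_{ii}\ge-\gamma n$. Hence $\pi(y^*)=0$ and $y^*$ minimizes $f$. The trace of the same equation gives $f^*=\frac12\|G\|_F^2-\frac12\|X^*-G\|_F^2$. Therefore

$$
f(0)-f^*\le\tfrac12\|X^*-G\|_F^2\le\tfrac12\|I-G\|_F^2\le2\gamma^2n^2 .
$$

Write $A(y)=X-S$ with $X=A(y)_+$, and likewise $A(y^*)=X^*-S^*$. For $h=y-y^*$ we have $\operatorname{Diag}(h)=X-X^*-S+S^*$. Since $e^Th=\langle X^*,\operatorname{Diag}(h)\rangle$ and $S^*X^*=0$,

$$
f(y)-f^*=\tfrac12\|X-X^*\|_F^2+\langle X^*,S\rangle+\pi(y). \tag{7}
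$$

All three terms are nonnegative, which proves the last assertion. By (6) and $\|X^*\|\le n$,

$$
\|h\|\le\sqrt n\,\|X-X^*\|_F+\sqrt{\|S\|\,\langle X^*,S\rangle}.
$$

The Cauchy–Schwarz inequality now gives $\|h\|^2\le(2n+\|S\|)(f(y)-f^*)$. If $f(y)-f^*\le2\gamma^2n^2$, the term $\pi(y)$ in (7) forces $y_i\ge-4\gamma n$ for all $i$. Thus $\|S\|\le\|G\|+4\gamma n\le5\gamma n$. $\square$

For (2), the projection onto the cone $\{C\in\mathcal S^n:JCJ\succeq0\}$ is $\Pi(C)=C-JCJ+(JCJ)_+$.

**Proposition 2.3** *Suppose $\|\Delta\|_F=1$. Put $Z(y)=-\Pi(\operatorname{Diag}(y)-\Delta)$ and $f(y)=\frac12\|Z(y)\|_F^2$. Then $f$ has the form (3) and is $(2n,\frac12)$-conditioned. Moreover $Z(y^*)$ solves (2), and $\|Z(y)-Z(y^*)\|_F\le\|y-y^*\|$.*

**Proof.** Take $G=-J\Delta J$, $B=J$ and $q(y)=\frac12\|C-JCJ\|_F^2$, where $C=\operatorname{Diag}(y)-\Delta$. The Hessian of $q$ is $2I/n-ee^T/n^2$, with eigenvalues $1/n$ and $2/n$. Also $0\le f^*\le f(0)\le\frac12$. This verifies Def. 2.1.

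Since $\nabla f(y)=-\operatorname{diag}Z(y)$, the matrix $Z(y^*)$ is feasible for (2). It minimizes $\|Z-\Delta+\operatorname{Diag}(y^*)\|_F^2$ over the feasible set, where this function differs from $\|Z-\Delta\|_F^2$ by a constant. The last claim holds because $\Pi$ is nonexpansive. $\square$

### 2.2 Smoothing and a Local Metric

Fix $\mu>0$. We use the smoothing function familiar from smoothing Newton methods [4, 24]:

$$
m(\lambda)=\sqrt{\lambda^2+\mu^2},\qquad \varphi(\lambda)=\tfrac12(\lambda+m(\lambda)),\qquad \psi(\lambda)=\int_0^\lambda\varphi .
$$

The function $\Psi(A)=\operatorname{tr}\psi(A)$ has gradient $\varphi(A)$. From $0\le\varphi(\lambda)-\lambda_+\le\mu^2/(2m(\lambda))$ we get

$$
\|\varphi(A)-A_+\|_F\le\frac{\sqrt n\,\mu}{2},\qquad
\Big|\Psi(A)-\tfrac12\|A_+\|_F^2\Big|\le\frac{n\mu^2}{2}\operatorname{arsinh}\frac{\|A\|}{\mu}. \tag{8}
$$

Let $M(A)=(A^2+\mu^2I)^{1/2}$. For $H\in\mathcal S^n$, consider the scaled matrix $M(A)^{-1/2}HM(A)^{-1/2}$. We denote its Frobenius norm by $\|H\|_A$ and its singular values by $\sigma_1(H|A)\ge\sigma_2(H|A)\ge\cdots$, with $\sigma_i=0$ for $i>n$. The *length* of a polygonal path $A(s)$ is $\int\|\dot A(s)\|_{A(s)}\,ds$.

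**Lemma 2.4** *For all $A,H\in\mathcal S^n$,*

$$
\frac{\mu^2}{4}\|H\|_A^2\le\nabla^2\Psi(A)[H,H]\le\|H\|_F^2,\qquad \|M'(A)[H]\|_A\le\|H\|_A .
$$

**Proof.** Work in an eigenbasis of $A$, and put $m_j=m(\lambda_j)$ and $\varphi_j=\varphi(\lambda_j)$. Then $\|H\|_A^2=\sum H_{jk}^2/(m_jm_k)$. The derivative of a matrix function multiplies $H_{jk}$ by a divided difference. For $m$ and $\varphi$ these are, respectively,

$$
\frac{\lambda_j+\lambda_k}{m_j+m_k}\in[-1,1]\qquad\text{and}\qquad\frac{\varphi_j+\varphi_k}{m_j+m_k}\le1 .
$$

Finally $\varphi_j=\mu^2/(2(m_j-\lambda_j))\ge\mu^2/(4m_j)$, so the second quotient is at least $\mu^2/(4m_jm_k)$. $\square$

The length controls how far a path can move from any fixed matrix, even though the scaling changes along the way.

**Lemma 2.5** *Fix $C\in\mathcal S^n$. Along a polygonal path of length $\ell$, the vector with entries $\log(1+\sigma_i(A-C\,|\,A))$, $i=1,\dots,n$, moves by at most $2\ell$ in the Euclidean norm.*

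**Proof.** On a segment, $M^{-1/2}(A-C)M^{-1/2}$ is a real analytic family of symmetric matrices. By Rellich's theorem there are analytic eigenvalues $\theta_j$ and analytic $M$-orthonormal vectors $v_j$ with $(A-C)v_j=\theta_jMv_j$. Differentiation gives $\dot\theta_j=v_j^T\dot Av_j-\theta_jv_j^T\dot Mv_j$. Hence

$$
\frac{|\dot\theta_j|}{1+|\theta_j|}\le|v_j^T\dot Av_j|+|v_j^T\dot Mv_j| .
$$

We have $\sum_j(v_j^THv_j)^2\le\|H\|_A^2$ for every $H$. By Lem. 2.4, the vector $(\log(1+|\theta_j|))_j$ therefore has speed at most $2\|\dot A\|_A$. Sorting the entries does not increase Euclidean distances. $\square$

### 2.3 Matrix Computations

We count exact real arithmetic operations, comparisons, square roots and Gaussian samples at unit cost. Three standard facts will be used.

**(F1) Products.** Let $1\le r=O(n)$. A matrix product with dimensions $n,n,r$, in any order, costs $O(\mathsf M(r))$, where

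$$
\mathsf M(r)=n^2r\quad\text{(conventional)},\qquad \mathsf M(r)=n^{2.01}+n^{15/8}\sqrt r\quad\text{(fast)} .
$$

Indeed, the exponent of the product for $r=n^k$ is convex in $k$ [16]. It equals $2$ at $k=0.31$ and is below $2.372$ at $k=1$ [27]. Inverting an $r\times r$ matrix, or extracting a basis from $r$ vectors, costs $\widetilde O(\mathsf M(r))$ [3, Ch. 16]. In both models,

$$
\mathsf M(r)=O\big(\mathsf M(1)+\mathsf M(n)\sqrt{r/n}\big). \tag{9}
$$

**(F2) Quadrature.** For $0<\zeta<\frac12$ there are $O(\log^2(1/\zeta))$ explicit numbers $w_k>0$ and $\tau_k\ge1$, bounded by a polynomial in $1/\zeta$, with

$$
\Big|(\lambda^2+1)^{-1/4}-\sum_k\frac{w_k}{\lambda^2+\tau_k^2}\Big|\le\zeta\qquad(\lambda\in\mathbb R).
$$

They come from the truncated trapezoidal rule [26, Thm. 5.1] for

$$
x^{-1/4}=\frac1{\sqrt2\,\pi}\int_{-\infty}^{\infty}\frac{e^{3s/4}}{x+e^s}\,ds .
$$

The integrand is analytic and decays exponentially in the strip $|\operatorname{Im}s|\le\pi/2$, uniformly for $x\ge1$.

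**(F3) Subspace iteration.** Let $E\in\mathcal S^n$, $0\le r<n$ and $\theta,\beta\in(0,1)$. Let $\Omega$ be an $n\times r$ Gaussian matrix, and let $P$ be the orthogonal projector onto the range of $E^k\Omega$. For a suitable odd $k=O(\theta^{-1}\log(n/\beta))$,

$$
\|(I-P)E\|\le(1+\theta)\sigma_{r+1}(E)
$$

with probability at least $1-\beta$. This follows from [8, Thms. 9.1 and 9.2] and the usual polynomial bounds on the extreme singular values of Gaussian matrices. With $O(\theta^{-1}\log(n/\beta))$ products and the same probability, the power method estimates $\|E\|$ from below within a factor $1+\theta$ [14].

## 3 Complexity

### 3.1 Following a Short Path

We first show how to apply $\varphi(A)$ to vectors while $A$ moves along a path. Suppose the path has at most $N$ segments and $\|A\|\le\Lambda$ on it, where $\Lambda\ge\mu$. We assume that each vertex can be multiplied with $r$ vectors in $O(\mathsf M(r))$ operations, as is the case for $A(y)$.

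Let $\zeta\in(0,1)$ be a tolerance. In this subsection $\widetilde O$ hides powers of $\log(nN\Lambda/(\mu\zeta))$. In the lemmas and proofs we scale so that $\mu=1$. Put $\zeta'=(\zeta/(n\Lambda))^c$ for a sufficiently large absolute constant $c$, and take the nodes $\tau_k$ of (F2) for accuracy $\zeta'/2$.

We store a symmetric matrix $\widetilde A$ and the exact inverses $(\widetilde A+i\tau_kI)^{-1}$. We call $\widetilde A$ a *preconditioner for $A$* if

$$
\sigma_1(A-\widetilde A\,|\,A)\le\tfrac15. \tag{10}
$$

This implies $\|\widetilde A\|\le2\Lambda$.

**Lemma 3.1** *Suppose (10) holds and $\|A'\|\le\Lambda$. Let $L\in\mathcal S^n$ be given in factored form with $O(r)$ columns, let $\|L\|\le\Lambda^{O(1)}\cdot O(1)$, and suppose*

$$
\sigma_1(A'-\widetilde A-L\,|\,A)\le\tfrac25 .
$$

*Then there is $W\in\mathcal S^n$ with $\|W-M(A')^{-1/2}\|\le\zeta'$ that can be applied to $r$ vectors in $\widetilde O(\mathsf M(r))$ operations.*

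**Proof.** Fix a node $\tau$. Put $R=A'-\widetilde A-L$, $T=(\widetilde A+i\tau I)^{-1}$ and $M_\tau=(A^2+\tau^2I)^{1/2}$. The matrix $M_\tau^{-1/2}(A+i\tau I)M_\tau^{-1/2}$ is unitary, and $\|M_\tau^{-1/2}M(A)^{1/2}\|\le1$. By the hypotheses,

$$
\|M_\tau^{1/2}TM_\tau^{1/2}\|\le\tfrac54,\qquad \|M_\tau^{1/2}TRM_\tau^{-1/2}\|\le\tfrac12 .
$$

The condition number of $M_\tau$ is at most $2\Lambda$. Thus the partial sums $Z$ of $\sum_{j\ge0}(-TR)^jT$ converge geometrically to $Z_0=(\widetilde A+R+i\tau I)^{-1}$. A logarithmic number of terms gives any inverse polynomial accuracy.

Now $(A'+i\tau I)^{-1}=(I+Z_0L)^{-1}Z_0$, and

$$
\|(I+Z_0L)^{-1}\|=\|I-(A'+i\tau I)^{-1}L\|\le1+\|L\| .
$$

Replacing $Z_0$ by $Z$ therefore magnifies the error only polynomially. The matrix $(I+ZL)^{-1}Z$ is complex symmetric, and Woodbury's formula applies it within the stated cost. Finally use (F2) and $(A'^2+\tau^2I)^{-1}=-\tau^{-1}\operatorname{Im}(A'+i\tau I)^{-1}$. $\square$

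The choice $A'=A$, $L=0$ gives such a matrix $W$ for $A$ itself. Then $(A^2+I)W^3$ approximates $M(A)^{1/2}$, and $\frac12(A+(A^2+I)W^2)$ approximates $\varphi(A)$. Both errors are $O(\Lambda^2\zeta')$.

**Lemma 3.2** *Let $W$ approximate $M(A)^{-1/2}$ as above. Let $H\in\mathcal S^n$ with $\|H\|\le3\Lambda$, and let $r\ge0$ and $\theta,\beta\in(0,1)$. With probability at least $1-\beta$, one can compute a number $s$ and a factored matrix $L\in\mathcal S^n$, with at most $2r$ columns and $\|L\|=O(\Lambda^2)$, such that*

$$
\sigma_1(H-L\,|\,A)\le s\le(1+\theta)\sigma_{r+1}(H|A)+\zeta, \tag{11}
$$

$$
\sigma_i(H-L\,|\,A)\le\sigma_i(H|A)+\zeta\quad\text{for all }i. \tag{12}
$$

*The work consists of $O(\theta^{-1}\log(n/\beta))$ products of $W$, $H$ and $A$ with $O(r+1)$ vectors, and as many operations of the kind listed in (F1).*

**Proof.** Apply (F3) to $E=WHW$ with tolerance $\theta/3$ and failure probability $\beta/2$. If $r\ge n$, take $P=I$. Put

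$$
E'=(I-P)E(I-P),\qquad U=(A^2+I)W^3,\qquad L=U(E-E')U^T .
$$

Since $E-E'=PE+EP-PEP$, the matrix $L$ has the required form. By the choice of $\zeta'$, the scaled matrices of $H$ and $H-L$ are within $\zeta/4$ of $E$ and $E'$, respectively. As $\sigma_i(E')\le\sigma_i(E)$, we obtain (12). Let $s'$ be the power method estimate of $\|E'\|$, with the same tolerance and failure probability. Then $s=(1+\theta/3)s'+\zeta/4$ satisfies (11). $\square$

**Theorem 3.3** *Let the vertices $A_0,A_1,\dots$ of the path be presented one at a time, each possibly depending on earlier answers. Let $\ell$ be the length of the path. There is a randomized procedure for which the following hold with probability at least $0.99$.*

*(i) At the current vertex $A$, given $r\le n$ vectors $z$, it returns each $\varphi(A)z$ with error at most $\zeta\mu\|z\|$, in $\widetilde O(\mathsf M(r))$ operations.*

*(ii) All its other work amounts to*

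$$
\widetilde O\Big(N\,\mathsf M(1)+\big(1+\ell/\sqrt n\big)\,\mathsf M(n)\Big)\quad\text{operations.}
$$

**Proof.** Let $p$ be the least integer with $2^p>n$. Put

$$
\theta=\frac1{10p},\qquad a_j=\frac15-\frac j{10p}\quad(j=0,\dots,p).
$$

We may assume $\zeta\le1/(100pNn)$. Every call of Lem. 3.2 uses fresh randomness and $\beta=1/(400pN)$. Thus all calls succeed with probability at least $0.99$.

Start with $\widetilde A=A_0$, at cost $\widetilde O(\mathsf M(n))$. To move from $A$ to the next vertex $A'$, put $H=A'-\widetilde A$ and perform two steps.

*Step 1.* For $j=0,1,\dots$, apply Lem. 3.2 to $H$ at $A$ with $r=2^j-1$, until $s\le\frac25$. With the resulting $L$, Lem. 3.1 provides the matrix $W$ for $A'$.

*Step 2.* For $j=0,1,\dots$, apply Lem. 3.2 to $H$ at $A'$ with $r=2^j-1$, until $s\le a_j$. Add the resulting $L$ to $\widetilde A$, and update the stored inverses by Woodbury's formula.

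By (11), both loops stop at some $j\le p$, which we call the *level* of the step. Afterwards $\widetilde A$ is a preconditioner for $A'$. This proves (i). A move whose steps have levels $j_1,j_2$ costs $\widetilde O(\mathsf M(2^{j_1})+\mathsf M(2^{j_2}))$. It remains to count the steps of each level $j\ge1$.

If Step 1 has level $j$, its test failed at $j-1$. By (11), $\sigma_{2^{j-1}}(H|A)\ge0.3$. By (10), $\sigma_{2^{j-1}}(A'-A\,|\,A)\ge0.1$. Lem. 2.5 with $C=A'$ shows that the segment has length at least $\frac12\,2^{(j-1)/2}\log1.1$. Hence there are $O(\ell\,2^{-j/2})$ such steps.

For Step 2, consider the potential

$$
\Phi_j=\Big(\sum_i\max\Big\{0,\ \log\frac{1+\sigma_i(A-\widetilde A\,|\,A)}{1+a_j}\Big\}^2\Big)^{1/2},
$$

where $A$ is now the running point of the path. It vanishes initially and immediately after every update of level $j$. Just before such an update, the failed test at $j-1$ gives

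$$
\sigma_{2^{j-1}}(H|A')\ge\frac{a_{j-1}-\zeta}{1+\theta}\ge a_j+\frac1{20p},
\qquad\text{so}\qquad \Phi_j\ge\frac{2^{(j-1)/2}}{25p}.
$$

By Lem. 2.5, motion along the path increases $\Phi_j$ by at most $2\ell$ in total. By (12), all updates together increase it by at most $N\sqrt n\,\zeta\le1$. Hence there are $O(p(\ell+1)2^{-j/2})$ updates of level $j$.

By (9), a step of level $j$ is charged $\widetilde O(\mathsf M(1)+2^{j/2}\mathsf M(n)/\sqrt n)$. There are at most $2N$ steps. Summing over the levels proves (ii). $\square$

### 3.2 The Smoothed Subproblem

We now need minimization methods that use few products and follow short paths. Fix $y_0\in\mathbb R^n$ and $0<\rho\le\frac14$, and define

$$
F(y)=\Psi(A(y))+\tilde q(y),\qquad \tilde q(y)=q(y)+\frac\rho2\|y-y_0\|^2,\qquad X(y)=\varphi(A(y)). \tag{13}
$$

Then $\nabla F(y)=\operatorname{diag}(B^TX(y)B)+\nabla\tilde q(y)$. The function $F$ is $\rho$-strongly convex, and its gradient is $2$-Lipschitz. Let $y^\circ$ be its minimizer and $F^\circ$ its minimum. Put

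$$
D(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle .
$$

For a vector $z$ of independent random signs, define

$$
\xi(a,b)=z\circ\big(B^T(X(a)-X(b))Bz\big)+\nabla\tilde q(a)-\nabla\tilde q(b).
$$

**Lemma 3.4** *For all $a,b\in\mathbb R^n$ the following hold.*

*(i) $D(a,b)\ge\frac12\|X(a)-X(b)\|_F^2+\frac12\|\nabla\tilde q(a)-\nabla\tilde q(b)\|^2\ge\frac14\|\nabla F(a)-\nabla F(b)\|^2$.*

*(ii) The vector $\xi=\xi(a,b)$ has mean $\nabla F(a)-\nabla F(b)$, and*

$$
\mathbb E\|\xi-\mathbb E\xi\|^2\le\|X(a)-X(b)\|_F^2,\qquad \mathbb E\|\xi\|^2\le2\big(D(a,b)+D(b,a)\big).
$$

*(iii) $\|a-b\|\le\sqrt{2D(a,b)/\rho}$, and the segment from $A(a)$ to $A(b)$ has length at most*

$$
\big(2\sqrt{\log(1/\rho)}+1\big)\,\sqrt{D(a,b)}\,/\,\mu .
$$

**Proof.** (i) The Bregman distance of a convex function with a $1$-Lipschitz gradient is at least half the squared distance between the gradients. Apply this to $\Psi$ and to $\tilde q$.

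(ii) For $H\in\mathcal S^n$ we have $\mathbb E[z\circ Hz]=\operatorname{diag}H$ and $\mathbb E\|z\circ Hz\|^2=\|H\|_F^2$. Combine this with $\|B\|\le1$ and (i).

(iii) The first bound is strong convexity. Let $c(s)=\|A(a)-A(b)\|_{A(b+s(a-b))}$. Taylor's formula and Lem. 2.4 give

$$
\frac{\mu^2}4\int_0^1(1-s)\,c(s)^2\,ds\le D(a,b).
$$

By the Cauchy–Schwarz inequality, $\int_0^{1-\rho}c\le2\sqrt{D(a,b)\log(1/\rho)}/\mu$. On the remaining interval use $c(s)\le\|a-b\|/\mu$ and the first bound. $\square$

In the next two subsections, $\bar\delta$ is a known upper bound on $F(y_0)-F^\circ$. We call a run *accurate* if every gradient, gradient estimate and increment $\xi$ is computed with error at most

$$
\zeta_0=c_0\,\rho^2\sqrt{\bar\delta},
$$

where $c_0>0$ is a sufficiently small absolute constant. An error may depend on all random choices made so far.

### 3.3 The Conventional Case

Put $K=\lceil\log_2(2000/\rho)\rceil$ and $\eta=1/(40K)$. The method has rounds $k=0,\dots,K-1$. The first starts at $y_0$, and each later one starts where the previous one stopped. A round starting at $x_0$ computes $v_0=\nabla F(x_0)$ and iterates, with fresh signs in every step,

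$$
x_{t+1}=x_t-\eta v_t,\qquad v_{t+1}=v_t+\xi(x_{t+1},x_t). \tag{14}
$$

Round $k$ stops at $x_T$, where $T$ is drawn independently and uniformly from $\{0,\dots,m_k-1\}$ and $m_k=160K\,2^k$.

The convergence argument below is that of [18]. The important additional point is the bound on the path.

**Proposition 3.5** *An accurate run takes $O(K/\rho)$ steps. Its output $y$ satisfies $\mathbb E\,F(y)-F^\circ\le\bar\delta/1000$. Summing over all steps of all rounds,*

$$
\mathbb E\sum\sqrt{D(x_t,x_{t+1})}=O\big(K\sqrt{\bar\delta}\big).
$$

**Proof.** We show by induction that round $k$ starts with

$$
\mathbb E\|\nabla F(x_0)\|^2\le g:=4\bar\delta\,2^{-k},\qquad \mathbb E\,F(x_0)-F^\circ\le(1+k/K)\bar\delta. \tag{15}
$$

For $k=0$ this holds because $\nabla F$ is $2$-Lipschitz. Assume (15) and write $m=m_k$. Then $\eta mg=16\bar\delta$. For small $c_0$ we also have $5(m+1)\zeta_0\le\eta\sqrt g$. For the analysis, continue (14) for all $m$ steps.

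Let

$$
d_t=D(x_t,x_{t+1})+D(x_{t+1},x_t)=-\eta\,\langle v_t,\nabla F(x_{t+1})-\nabla F(x_t)\rangle .
$$

Conditionally on the past, Lem. 3.4(ii) gives

$$
\mathbb E\|v_t+\xi(x_{t+1},x_t)\|^2\le\|v_t\|^2-\frac2\eta d_t+2d_t\le\|v_t\|^2-\frac{d_t}\eta .
$$

Including the errors, we first get $(\mathbb E\|v_t\|^2)^{1/2}\le\sqrt g+(t+1)\zeta_0\le2\sqrt g$. We then get

$$
\mathbb E\|v_{t+1}\|^2\le\mathbb E\|v_t\|^2-\mathbb E\,d_t/\eta+5\zeta_0\sqrt g .
$$

Summation yields

$$
\sum_{t<m}\mathbb E\,d_t\le2\eta g. \tag{16}
$$

Hence $\mathbb E\sum_{t<m}\sqrt{d_t}\le\sqrt{2\eta mg}=\sqrt{32\bar\delta}$, which is the path bound for one round.

The vector $u_t=v_t-\nabla F(x_t)$ is a martingale plus an error of norm at most $(m+1)\zeta_0$. By Lem. 3.4(ii) and (16), the martingale has second moment at most $4\eta g$. Thus $\mathbb E\|u_t\|^2\le5\eta g$. Since $\eta\le\frac12$,

$$
F(x_{t+1})\le F(x_t)-\eta\langle\nabla F(x_t),v_t\rangle+\eta^2\|v_t\|^2
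\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2\|u_t\|^2 .
$$

Summing this inequality gives

$$
\mathbb E\|\nabla F(x_T)\|^2\le\frac{4\bar\delta}{\eta m}+5\eta g\le\frac g2,\qquad
\mathbb E\,F(x_T)-\mathbb E\,F(x_0)\le\frac52\eta^2mg=\frac{\bar\delta}K .
$$

This proves (15) for $k+1$. After the last round, strong convexity gives

$$
\mathbb E\,F(y)-F^\circ\le\frac{4\bar\delta\,2^{-K}}{2\rho}\le\frac{\bar\delta}{1000}. \qquad\square
$$

### 3.4 The Fast Case

Fast multiplication helps only when many vectors are processed together. We therefore use an accelerated method, with fewer steps and larger samples. Put

$$
\eta=\frac1{300},\qquad t_0=\big\lceil\sqrt{300/\rho}\,\big\rceil,\qquad T=100t_0,\qquad b=1000T,\qquad \alpha_t=2t-1 .
$$

Start with $x_{t_0}=u_{t_0}=y_0$ and $g_{t_0}=\nabla F(y_0)$. For $t=t_0+1,\dots,T$, set

$$
w_t=u_{t-1}-\eta\alpha_tg_{t-1},\qquad x_t=\frac{(t-1)^2x_{t-1}+\alpha_tw_t}{t^2},\qquad u_t=u_{t-1}-\eta\alpha_tg_t. \tag{17}
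$$

Here $g_t$ is $\nabla F(y_0)$ plus the mean of $b$ independent copies of $\xi(x_t,y_0)$.

**Proposition 3.6** *An accurate run satisfies*

$$
\mathbb E\,F(x_T)-F^\circ\le\frac{\bar\delta}{1000},\qquad \mathbb E\sum_t\sqrt{D(x_{t-1},x_t)}=O\big(\rho^{-1/4}\sqrt{\bar\delta}\big).
$$

**Proof.** Write $\Delta_t=F(x_t)-F^\circ$, $D_t=D(x_{t-1},x_t)$ and $D_t^\circ=D(y^\circ,x_t)$. By (17),

$$
\alpha_t(w_t-y^\circ)=\alpha_t(x_t-y^\circ)+(t-1)^2(x_t-x_{t-1}). \tag{18}
$$

The definition of $D$ therefore gives

$$
t^2\Delta_t-(t-1)^2\Delta_{t-1}=\alpha_t\langle\nabla F(x_t),w_t-y^\circ\rangle-(t-1)^2D_t-\alpha_tD^\circ_t. \tag{19}
$$

Expanding squares in (17) gives

$$
\alpha_t\langle g_t,w_t-y^\circ\rangle\le\frac{\|u_{t-1}-y^\circ\|^2-\|u_t-y^\circ\|^2}{2\eta}+\frac{\eta\alpha_t^2}2\|g_t-g_{t-1}\|^2. \tag{20}
$$

Decompose $g_t=\nabla F(x_t)+\nu_t+r_t$, where $\nu_t$ has conditional mean zero, $\nu_{t_0}=0$ and $\|r_t\|\le\zeta_0$. The term $\langle\nu_t,w_t-y^\circ\rangle$ has mean zero. By (18) and strong convexity,

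$$
\alpha_t|\langle r_t,w_t-y^\circ\rangle|\le\tfrac12\alpha_tD_t^\circ+\tfrac12(t-1)^2D_t+t^2\zeta_0^2/\rho .
$$

Lem. 3.4 and $D(y_0,y^\circ)\le\bar\delta$ give

$$
\|g_t-g_{t-1}\|^2\le16D_t+4\|\nu_t\|^2+4\|\nu_{t-1}\|^2+16\zeta_0^2,\qquad
\mathbb E\|\nu_t\|^2\le\frac4b\big(\mathbb E\,D_t^\circ+\bar\delta\big).
$$

We have $8\eta\alpha_t^2\le\frac14(t-1)^2$. Also $\alpha_t^2+\alpha_{t+1}^2\le8T\alpha_t$, so the terms $\|\nu_t\|^2$ contribute at most

$$
\frac{64\eta T}b\sum_t\alpha_t\big(\mathbb E\,D_t^\circ+\bar\delta\big)\le\frac1{4000}\sum_t\alpha_t\big(\mathbb E\,D_t^\circ+\bar\delta\big)
$$

to the expected sum of (20).

Now sum (19), take expectations and insert these bounds. The terms $D_t^\circ$ have a negative coefficient and can be dropped. We obtain

$$
T^2\,\mathbb E\,\Delta_T+\frac{t_0^2}4\sum_t\mathbb E\,D_t
\le t_0^2\bar\delta+\frac{\|y_0-y^\circ\|^2}{2\eta}+\frac{T^2\bar\delta}{4000}+O\Big(\frac{T^3\zeta_0^2}\rho\Big).
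$$

The second term on the right is at most $300\bar\delta/\rho\le t_0^2\bar\delta$. For small $c_0$ the right side is thus at most $T^2\bar\delta/1000$. This proves the first claim and shows $\sum_t\mathbb E\,D_t\le40\bar\delta$. The second claim follows from the Cauchy–Schwarz inequality. $\square$

### 3.5 Main Results

**Theorem 3.7** *Suppose (3) is $(\kappa,\delta_0)$-conditioned, with $\kappa$ and $\delta_0$ known, and let $0<\varepsilon\le\delta_0$. With probability at least $1-1/n$, a point with $f(y)-f^*\le\varepsilon$ can be computed in $\widetilde O(\kappa n^2)$ conventional operations, or in $\widetilde O(\kappa n^{13/8})$ operations with fast multiplication. Here $\widetilde O$ hides a fixed power of $\log\big(\kappa(\|G\|_F^2+\delta_0)/\varepsilon\big)$.*

**Proof.** We start at $y=0$ and halve the error bound in stages. Consider a stage that begins at $y_0$ with $f(y_0)-f^*\le\delta$, where $\varepsilon\le\delta\le\delta_0$. Then $\|y_0-y^*\|^2\le\kappa\delta$.

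*Parameters.* Let $\mathcal B$ be the ball of radius $C_1\kappa\sqrt\delta$ about $y_0$, for a large absolute constant $C_1$. Since $\|y_0\|\le2\sqrt{\kappa\delta_0}$, we have on $\mathcal B$

$$
\|A(y)\|\le\Lambda:=\|G\|_F+(C_1+2)\kappa\sqrt{\delta_0}.
$$

For another large constant $C_2$, define $F$ by (13) with

$$
\rho=\frac1{4\kappa},\qquad \mu^2=\frac{\delta}{C_2\,n\log(n\Lambda^2/\delta)} .
$$

By (8), the smoothing changes function values on $\mathcal B$ by at most $\delta/20$. Also $\|\nabla f(y_0)\|\le2\sqrt\delta$, so $\|\nabla F(y_0)\|\le3\sqrt\delta$ and $\|y^\circ-y_0\|\le12\kappa\sqrt\delta$. Thus $y^\circ$ and $y^*$ lie in $\mathcal B$, and

$$
f^*-\frac\delta{20}\le F^\circ\le F(y^*)\le f^*+\frac\delta{20}+\frac\delta8. \tag{21}
$$

In particular we may take $\bar\delta=2\delta$.

*One attempt.* Run (14) in the conventional case and (17) in the fast case. Obtain the products from Thm. 3.3, with an inverse polynomial tolerance that makes the run accurate. In (14), query the same vector $Bz$ before and after each move. In (17), store an approximation of $X(y_0)$. Full gradients cost $\widetilde O(\mathsf M(n))$. Abort if an iterate leaves $\mathcal B$, an operation is undefined, or the work exceeds the bound derived below.

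For the analysis, consider an idealized run that never aborts. It receives exact products from the first moment at which a call of Lem. 3.2 fails or an iterate leaves $\mathcal B$. This run is accurate. By Props. 3.5 and 3.6 and Markov's inequality, the following hold together with probability at least $0.97$.

(a) No call of Lem. 3.2 fails.

(b) The output satisfies $F(y)\le F^\circ+\delta/5$.

(c) The sum of $\sqrt D$ over all steps is $O(\sqrt\delta\log\kappa)$ for (14), and $O(\sqrt\delta\,\kappa^{1/4})$ for (17).

The constants in (c) do not depend on $C_1$. By (c) and Lem. 3.4(iii), the path stays in $\mathcal B$ when $C_1$ is large. On this event the actual and idealized runs therefore agree. By (b) and (21),

$$
f(y)\le F(y)+\frac\delta{20}\le f^*+0.425\,\delta .
$$

*Cost of an attempt.* We have $\sqrt\delta/\mu=\widetilde O(\sqrt n)$. Hence (c) and Lem. 3.4(iii) bound the length $\ell$ of the path.

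For (14), $\ell=\widetilde O(\sqrt n)$ and $N=\widetilde O(\kappa)$. There are two products per step and $O(\log\kappa)$ full gradients. Thm. 3.3 gives the cost $\widetilde O(\kappa n^2+n^3)=\widetilde O(\kappa n^2)$.

For (17), $\ell=\widetilde O(\kappa^{1/4}\sqrt n)$ and $N=O(\sqrt\kappa)$. Split the $O(\sqrt\kappa)$ vectors of each step into blocks of size $\lceil\sqrt n\,\rceil$. Since $\kappa\ge n$, the cost is

$$
\widetilde O\Big(\frac\kappa{\sqrt n}\,n^{17/8}+\sqrt\kappa\,n^{2.01}+\kappa^{1/4}n^{19/8}\Big)=\widetilde O(\kappa n^{13/8}).
$$

*Repetition.* By (8) with a much smaller smoothing parameter, and by (F2), $A(y)_+$ can be computed to any inverse polynomial accuracy in $\widetilde O(\mathsf M(n))$ operations. We can thus evaluate $f$ within $\delta/50$ at the outputs of several independent attempts, and keep the best. If one attempt succeeds, the retained point has error at most $0.465\,\delta<\delta/2$. There are $\lceil\log_2(\delta_0/\varepsilon)\rceil$ stages. Logarithmically many attempts per stage make the total failure probability at most $1/n$. $\square$

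**Theorem 3.8** *Let $G\in\mathcal S^n$ satisfy $|G_{ij}|\le\gamma$, where $\gamma\ge1$. Let $X^*$ solve (1), and let $0<\varepsilon<1$. With probability at least $1-1/n$, one can compute a correlation matrix $\widehat X$ with*

$$
\|\widehat X-X^*\|_F\le\varepsilon
$$

*in $\gamma n^3\,\mathrm{polylog}(\gamma n/\varepsilon)$ conventional operations, or in $\gamma n^{21/8}\,\mathrm{polylog}(\gamma n/\varepsilon)$ operations with fast multiplication.*

**Proof.** Put $\theta=\varepsilon/(n+1)$. Prop. 2.2 and Thm. 3.7, with accuracy $\theta^2/8$, give $y$ with $\|A(y)_+-X^*\|_F\le\theta/2$. Compute a symmetric approximation of $A(y)_+$ within $\theta/2$, and reset its diagonal to $e$. The result $\widetilde X$ satisfies $\|\widetilde X-X^*\|_F\le\theta$, so $\widetilde X\succeq-\theta I$. Then $\widehat X=(\widetilde X+\theta I)/(1+\theta)$ is a correlation matrix, and

$$
\|\widehat X-X^*\|_F\le\theta+\theta\|I-X^*\|_F\le\varepsilon. \qquad\square
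$$

**Theorem 3.9** *Let $\Delta\in\mathcal S^n$ be arbitrary, let $Z^*$ solve (2), and let $0<\varepsilon<1$. With probability at least $1-1/n$, one can compute a feasible point $\widehat Z$ of (2) with*

$$
\|\widehat Z-Z^*\|_F\le\varepsilon\|\Delta\|_F
$$

*in $n^3\,\mathrm{polylog}(n/\varepsilon)$ conventional operations, or in $n^{21/8}\,\mathrm{polylog}(n/\varepsilon)$ operations with fast multiplication.*

**Proof.** The case $\Delta=0$ is trivial, so scale to $\|\Delta\|_F=1$. Put $\theta=\varepsilon/(n+1)$. As above, Prop. 2.3 and Thm. 3.7 give $\widetilde Z\in\mathcal S^n$ with zero diagonal and $\|\widetilde Z-Z^*\|_F\le\theta$. Let $\widehat Z=\widetilde Z+\theta(ee^T-I)$. Then $-J\widehat ZJ=-J\widetilde ZJ+\theta J\succeq0$, and $\|\widehat Z-Z^*\|_F\le(n+1)\theta$. $\square$

## 4 Comparison with Matrix Multiplication

Thm. 3.8 solves (1), for bounded entries, at the cost of polylogarithmically many conventional matrix products. We now show that a matrix product can in turn be read off from a solution of (1).

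**Proposition 4.1** *Let $P,R\in\mathbb R^{k\times k}$ have norm at most $\frac12$. Let $n=6k$, and let $t>0$ be smaller than a suitable absolute constant. In $O(n^2)$ operations one can form $G\in\mathcal S^n$ with entries in $[-1,1]$ such that a fixed $k\times k$ block of its nearest correlation matrix is within $O(\sqrt n\,t^3)$ of $t^2P^TR$ in the Frobenius norm.*

**Proof.** Put

$$
C=\begin{bmatrix}0&P&R\\-P^T&0&0\\-R^T&0&0\end{bmatrix},\qquad
G=\begin{bmatrix}I&I+2tC\\I-2tC&I\end{bmatrix}.
$$

Let $W=C^TC=-C^2$, and let $W_d$ be its diagonal part. The $(2,3)$ block of $W$ is $P^TR$. Define $V_\pm=I\pm tC-\frac12t^2W_d$, and let $V$ be $V_+$ stacked on $V_-$. With errors measured in the spectral norm,

$$
VV^T=G+t^2\begin{bmatrix}W-W_d&-W-W_d\\-W-W_d&W-W_d\end{bmatrix}+O(t^3). \tag{22}
$$

The diagonal of $VV^T$ is $1+O(t^3)$. Normalizing the rows of $V$ gives a correlation matrix $X=VV^T+O(t^3)$.

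The projector $Q$ onto $\ker X$ is within $O(t)$ of the projector onto $\{(v,-v):v\in\mathbb R^{3k}\}$. Put

$$
S_0=t^2\begin{bmatrix}W+W_d&-W-W_d\\-W-W_d&W+W_d\end{bmatrix},\qquad S=QS_0Q .
$$

Then $S\succeq0$, $XS=0$ and $S=S_0+O(t^3)$. Thus $X=(X-S)_+$. It follows that $X$ is the nearest correlation matrix to $X-S+Y$ for every diagonal matrix $Y$.

By (22), $X-S$ differs from $G$ by a diagonal matrix and a term $O(t^3)$. Projection onto the correlation matrices is nonexpansive in the Frobenius norm. Hence the solution of (1) is within $O(\sqrt n\,t^3)$ of $X$. The leading block of (22) contains $t^2P^TR$. $\square$

Solving (1) to accuracy $t^3$ therefore determines $P^TR$ within $O(\sqrt n\,t)$. An algorithm for (1) on matrices with entries in $[-1,1]$, with cost $n^c\,\mathrm{polylog}(n/\varepsilon)$ and $c\ge2$, would multiply matrices to inverse polynomial accuracy with the same exponent. In this sense the exponent in (4) cannot be lowered without subcubic matrix multiplication.

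## 5 Conclusion

The regularity properties identified in [20] have a global computational counterpart. For bounded entries, primal nondegeneracy gives the dual of the nearest correlation matrix problem a condition number $O(n)$. In conventional arithmetic the whole problem then costs no more than a dense factorization, up to logarithmic factors. The nearest Euclidean distance matrix problem has the same complexity bound for all data.

The results have clear limits. They count exact arithmetic operations, and the hidden constants and logarithmic powers are large. We make no claim about floating-point stability or about practical superiority over Newton's method. The bound for (1) grows linearly with the size of the entries, and the $H$-weighted problem of [20, Example 3.9] is not covered. With fast multiplication, a gap remains between $21/8$ and the exponent of matrix multiplication.
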